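# Optimal Costs of Right-Invariant Control Problems and the Limits of the Penalty Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study minimum-energy transfer in fixed time for right-invariant systems on compact matrix groups. Baillieul's penalty theorem approximates such a problem by fully actuated ones, and we show that it admits no computable rate. For controllable problems with rational matrices and a computable horizon, the optimal costs are exactly the nonnegative left-computably-enumerable reals. All the positive ones arise, as the weights and the target vary, from one system with drift on $SU(n)$, with horizon $\pi/2$, whose control matrices generate $\mathfrak{su}(n)$ by brackets of length at most four. For one such problem, the penalty error is asymptotic to the error of a computable increasing approximation to Chaitin's $\Omega$, and no problem in the class has an error of larger order. If brackets of length three suffice, or if there is no drift, the optimal cost is computable.

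**Key Words.** Right-invariant systems, penalty methods, rates of convergence, computability, quantum control.

## 1. Introduction

Baillieul (Ref. 1) gave two ways to treat quadratic optimization problems on matrix Lie groups. In special cases he integrated the Euler–Lagrange equation. For a general controllable system on a compact group, he allowed motion in the missing directions at a price $\lambda$ and recovered an optimal control as $\lambda\to\infty$ (Ref. 1, Theorem 2.3). Problems of this type are also used to measure the complexity of quantum gates (Ref. 2). We ask how fast the penalized costs converge and which numbers can be their limits.

Undecidability in control theory is surveyed in Ref. 3. The closest earlier results known to us are those of Wolf, Cubitt, and Pérez-García (Ref. 4) and of Bondar and Pechen (Ref. 5). They concern arbitrarily long words in a finite set of quantum operations. Polynomial differential equations can also simulate Turing machines over unbounded time (Ref. 6). In our setting the horizon is fixed, the group is compact, and neither state nor control is constrained. Every target is reachable and the minimum is attained. Nevertheless, the minimum cannot be computed even to within a constant factor. Our description of its possible values is analogous to Hochman and Meyerovitch's description of the entropies of shifts of finite type (Ref. 7).

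Section 2 contains the positive results. Sections 3 and 4 construct a system with prescribed optimal cost. In Section 5 we make it controllable and obtain the main result, Theorem 5.1, together with the worst-case rate, Corollary 5.3.

Let $G\subseteq U(n)$ be a compact connected group with Lie algebra $\mathfrak g$, and put $\langle X,Y\rangle=\operatorname{Re}\operatorname{tr}XY^*$. Consider
$$\dot X(s)=\Big(A+\sum_{i=1}^m u_i(s)B_i\Big)X(s),\tag{1}$$
where $A,B_i\in\mathfrak g$ and the $B_i$ are linearly independent, with span $h_0$.

**Optimization Problem.** Given $T>0$, $X_1\in G$, and a positive-definite matrix $Q$, minimize $\int_0^T {}^tuQu\,ds$ over the $L_2$ controls which steer (1) from $I$ to $X_1$ in time $T$. The optimal cost is denoted by $V$.

**$\lambda$-Auxiliary Problem.** Add a control $U^\perp(s)\in\mathfrak g\cap h_0^\perp$ to the coefficient in (1), and add $\lambda\int_0^T|U^\perp|^2ds$ to the cost. The optimal cost is denoted by $V_\lambda$.

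**Remark 1.1.** Put $h^1=h_0$ and $h^{k+1}=h^k+[h_0,h^k]$. The *step* is the least $k$ with $h^k=\mathfrak g$. A system of finite step is controllable in every time $T>0$ (Ref. 8). After realification, it therefore satisfies the hypotheses of Theorem 2.3 of Ref. 1. Step at most two is the hypothesis of Theorem 3.3 there.

**Remark 1.2.** A matrix is *rational* if its entries lie in $\mathbb Q(i)$. A problem is *rational* if $A$, the $B_i$, $Q$, $X_1$, and some basis of $\mathfrak g$ are rational and $T$ is computable. A real number is *computable* if a program approximates it to any requested accuracy. It is *left-c.e.* (left computably enumerable) if it is the supremum of a set of rationals listed by a program. Our algorithms may depend on $G$.

## 2. Computable Approximations

Let $E(u)$ denote the endpoint of a control-affine system on a compact manifold. A control is *regular* if $dE(u)$ is onto. It is *simple* if it takes constant rational values on the pieces of an equal subdivision of the time interval. We use two standard facts.

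(F1) If $u_j\to u$ weakly in $L_2$, the trajectories converge uniformly and $dE(u_j)\to dE(u)$ in norm.

(F2) Suppose that $dE(u)$ is onto, with least singular value at least $\sigma\in(0,1]$. Then every $x$ with $|x-E(u)|\le\sigma^2/C$ equals $E(u')$ for some $u'$ with $\|u'-u\|\le C|x-E(u)|/\sigma$. For a fixed manifold, $C$ can be computed from bounds on the first two derivatives of $E$.

**Theorem 2.1.** Suppose that the data are computable; controllability is not assumed. Then $V_\lambda$ is computable from the data and $\lambda$, and $V_\lambda\uparrow V\in[0,\infty]$. In particular, $V$ is left-c.e. when finite.

**Proof.** Clearly $V_\lambda$ is nondecreasing and at most $V$. If its supremum is finite, the auxiliary minimizers are bounded in $L_2$ and their components in $h_0^\perp$ tend to zero. By (F1), a weak limit steers (1) to $X_1$, at cost at most $\sup V_\lambda$.

Write $U$ for the whole $\mathfrak g$-valued control, $X_U$ for its trajectory, and $\|U\|_\lambda^2$ for its cost. If $X_U(T)\exp N=X_1$ with $N\in\mathfrak g$, then $U+X_UNX_U^{-1}/T$ steers to $X_1$. We can take $|N|\le C_G|X_U(T)-X_1|$. Hence, for a computable $C_\lambda$,
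$$\sqrt{V_\lambda}=\inf_U\big\{\|U\|_\lambda+C_\lambda|X_U(T)-X_1|\big\}.$$
Comparison with $U=0$ restricts $U$ to a known ball.

Replace $U$ by its averages over intervals of length $\delta$. This does not increase $\|U\|_\lambda$. On each interval, both transition matrices lie within $\frac12(\int|A+U|)^2$ of $I+\int(A+U)$, so the endpoint moves by at most $\delta\|A+U\|_2^2$. Thus the infimum is approximated, with known error, by the minimum of a computable function on a finite-dimensional ball. ∎

The next lemma is a form of the classical strong accessibility criterion (Ref. 9).

**Lemma 2.1.** Let $\dot x=f_0(s,x)+\sum u_if_i(x)$ be a system on a compact manifold, smooth for $s$ in an open interval. Let $\mathcal L$ be the smallest module of time-dependent vector fields, over the smooth functions, which contains the $f_i$, $i\ge1$, and is closed under brackets and under $Y\mapsto\partial_sY+[f_0,Y]$. If $\mathcal L$ spans the tangent space at every $(s,x)$, then from any initial time and state there is a regular step control on some subinterval.

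**Proof.** Among all step controls of all permitted durations, choose one for which $dE$ has maximal rank. Let a covector $p$ annihilate the image. For any continuation by a step control, the new image contains the transported old image, and so equals it. It also contains the $f_i$ at the new endpoint. Thus the transported covector annihilates the $f_i$ along every continuation.

Differentiating with respect to the durations of the added steps shows that $p$ annihilates every bracket $[F_1,[\dots,[F_l,f_i]\dots]]$, where each $F_j$ is $\partial_s+f_0$ plus a constant combination of control fields. These brackets generate $\mathcal L$, so $p=0$. ∎

**Theorem 2.2.** For rational problems of step at most three, and for rational problems of finite step with $A=0$, the number $V$ is computable from the data.

**Proof.** In both cases, the infimum of the cost over bounded controls is a continuous function of the two endpoints. In step at most three this is Theorem 1.2 of Agrachev and Lee (Ref. 10). For $A=0$ it is the continuity of the sub-Riemannian distance. By density, this infimum equals the infimum over $L_2$.

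Regular controls on $[0,T/2]$ are dense, because $\det(dE\,dE^*)$ is analytic in $u$ and, by Lemma 2.1, not identically zero. Replace the first half of an optimal control by a nearby regular one, and continue optimally from the new midpoint. By continuity, $V$ is the infimum of the costs of regular controls steering to $X_1$.

Now list the simple controls which satisfy the hypotheses of (F2) strictly, for $x=X_1$ and some rational $\sigma$. Each gives a computable upper bound for $V$, and the infimum of these bounds is $V$. Theorem 2.1 supplies lower bounds converging to $V$. ∎

## 3. A Trajectory with Prescribed Energy

Let $e=1,2,\dots$ run through the codes of pairs $(L,\mathcal P)$, where $L$ is a positive integer and $\mathcal P$ is a program listing rationals. Let $\alpha_e$ be the supremum of the list, truncated to the interval $[1,L]$.

**Lemma 3.1.** There are rational functions $F:\mathbb R^k\to\mathbb R^k$ and $q:\mathbb R^k\to\mathbb R$, with rational coefficients and nowhere vanishing denominators, and a computable sequence of rational points $y^e\in[0,1]^k$, with the following properties. The solution of
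$$dy/d\tau=F(y),\qquad y(0)=y^e,$$
exists for $\tau\ge0$. Along it, $F$, $q$, $dF/d\tau$, and $dq/d\tau$ are bounded independently of $e$, and
$$q\ge0,\qquad q(y^e)=0,\qquad\int_0^\infty q\,d\tau=\alpha_e+1.$$

**Proof.** We pass from integers to real functions by the method of Richardson (Ref. 11). Put $\varrho(x)=x_1^2/(1+x_2^2)$. Call $(n_1,n_2)\in\mathbb Z^2$ *admissible for $e$* if $\varrho<\alpha_e$ on the closed unit square centered there. This relation is computably enumerable, and the supremum of $\varrho$ over admissible pairs is $\alpha_e$. By the Davis–Putnam–Robinson–Matiyasevich theorem (Ref. 12), there is an integer polynomial $D$ such that $(n_1,n_2)$ is admissible for $e$ exactly when $D(e,n_1,\dots,n_l)=0$ for some integers $n_3,\dots,n_l$.

Let $x_i(\tau)=\tau\sin(\tau^{2i-1})$ for $1\le i\le l$. Every point of $\mathbb R^l$ is a cluster point of $x(\tau)$ as $\tau\to\infty$. Indeed, for large $\tau$, an increase of $\tau$ by $O(\tau^{2-2i})$ gives $x_i$ a prescribed value and changes the earlier coordinates by $O(1/\tau)$.

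Put $\varpi=2\arctan\tau$, $M=2+e^2+|x|^2$, and
$$\Gamma=M^{\kappa}\Big(D(e,x)^2+\sum_i\sin^2(\varpi x_i)+\frac1{1+\tau^2}\Big),\qquad\mu=\varrho(x)(1-\Gamma).$$
Suppose that $\Gamma<1$. Since $0<\pi-\varpi\le\pi(1+\tau^2)^{-1/2}$, we have
$$|D(e,x)|<M^{-\kappa/2},\qquad|\sin\pi x_i|\le(1+\pi|x|)M^{-\kappa/2}.$$
On the unit cube centered at $x$, the gradient of $D$ is bounded by a fixed power of $M$. For a large fixed integer $\kappa$, the lattice point $n$ nearest to $x$ therefore satisfies $|D(e,n)|<1$. Hence $D(e,n)=0$ and $\varrho(x)<\alpha_e$. If instead $\Gamma\ge1$, then $\mu\le0$. Thus $\mu\le\alpha_e$ for all $\tau$.

Conversely, let $\gamma<\alpha_e$, and choose an integer zero $n$ of $D(e,\cdot)$ with $\varrho(n)>\gamma$. Then $\mu>\gamma$ whenever $\tau$ is large and $x$ lies in a small fixed ball about $n$. Since $dx/d\tau=O(\tau^{2l-1})$, we have $\mu>\gamma$ on arbitrarily late intervals $[\tau,\tau+\tau^{-2l}]$.

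Define $Y$ by
$$dY/d\tau=\tau\exp(-\tau)(\Xi-1),\qquad\Xi=\exp\big(\tau^2(\mu-Y)\big),\qquad Y(0)=0.$$
The derivative is at least $-\tau\exp(-\tau)$, and it is nonpositive when $Y\ge\alpha_e$. Hence $Y$ exists for all $\tau\ge0$ and has a limit $Y_\infty\le\alpha_e$. The function $q_0=\tau\exp(-\tau)\Xi$ has integral $Y_\infty+1$. If $Y_\infty<\gamma<\alpha_e$, then $\Xi\ge\exp(\delta\tau^2)$ on the late intervals just found, for some $\delta>0$, and this integral diverges. So $Y_\infty=\alpha_e$.

Let $y$ list the functions
$$\tau,\ \exp(-\tau),\ \frac1{1+\tau^2},\ \varpi,\ \frac1{1+x_2^2},\ Y,\ \Xi,$$
together with the sines and cosines of $\tau^{2i-1}$ and $\varpi x_i$. Each starts at $0$ or $1$, and $dy/d\tau=F_0(e,y)$ for an integer polynomial map $F_0$. Divide $F_0$ and $q_0$ by $(1+e^2+|y|^2)^d$, with $d$ exceeding their degrees. This change of time preserves the integral and gives the four uniform bounds. Finally, adjoin the constant coordinate $y_0=1/e$. The common denominator becomes $(1+y_0^2+y_0^2|y|^2)^d$. ∎

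We now run this equation in finite time on the group
$$K=SO(2)^{11}\times SO(3)^{k+1}.$$
Denote the eleven angles by $\theta_0,\theta_1,\theta_2,\phi_1,\dots,\phi_8$. The first is a clock, with $\dot\theta_0=2$ and $\theta_0(0)=-\pi/2$. The derivative of each other angle is a control. Put
$$t=\tan(\theta_0/2)=\tan(s-\pi/4),\qquad r=\tan(\theta_2/2).$$

Represent the $SO(3)$ factors by unit quaternions $\pm\gamma_j$, $0\le j\le k$, each with two controls:
$$\dot\gamma_j=(u_j'\mathbf j+u_j''\mathbf k)\gamma_j.$$
Use the chart in which $\gamma_j$ is proportional to $1+c_j\mathbf i+a_j\mathbf j+b_j\mathbf k$, and write $p_j=(a_j,b_j,c_j)$. In this chart a curve is a trajectory exactly when
$$\dot c_j+a_j\dot b_j-b_j\dot a_j=0,\tag{2}$$
and then $u_j'^2+u_j''^2=|\dot p_j|^2(1+O(|p_j|^2))$. The chart coordinates and the matrix entries are rational functions of one another over $\mathbb Q$.

This defines a right-invariant system on $K$. Its *energy* is the integral of the sum of the squares of the controls.

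Put $\xi_j=c_j+tb_j$ for $1\le j\le k$, and
$$\Phi=6\xi/t+t^4F(\xi/t^6),\qquad\vartheta=t^2+q(\xi/t^6).$$
Consider the equations
$$a_j=t,\qquad2b_j=\Phi_j\qquad(1\le j\le k),\tag{3}$$
$$(a_0^2+b_0^2)\vartheta=t^{12},\qquad6c_0=t^6,\tag{4}$$
$$25\sin^2\theta_1+9t^3=0,\qquad\sin\phi_i=0\quad(1\le i\le8).\tag{5}$$
Under (3), the factors $1,\dots,k$ act as the integrators of Shannon's differential analyzer (Ref. 13). Under (4), factor $0$ spends energy in small rapid oscillations, an idea found in Myhill's noncomputable derivative (Ref. 14).

Clear the denominators in each equation, using factors which do not vanish in the chart for $t\neq0$. In the first equation of (5), use $(1+\cos\theta_0)^3$. Let $P$ be the sum of the squares of the resulting polynomials in the matrix entries. It does not involve $\theta_2$, and by (5) it is positive for $0<t\le1$. Define
$$f=(1+\cos\theta_0)^3(1-\cos\theta_2)-\sin^3\theta_0\,(1+\cos\theta_2)P^2.$$
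For $|t|\le1$, the equation $f=0$ says that $r$ is finite and $r^2=t^3P^2$. Like Whitney's umbrella, its zero set has a thin part and a thick part:
$$r=P=0\quad\text{for }t<0,\qquad r=\pm t^{3/2}P\neq0\quad\text{for }t>0.\tag{6}$$

**Lemma 3.2.** There is a computable sequence of rational points $g^e\in K$ such that exactly one trajectory on $[0,\pi/4]$ starts at $g^e$ and satisfies $f=0$. It ends at the identity, and $\phi_i\equiv0$ along it. Its energy is $\alpha_e+\delta_e$, where $(\delta_e)$ is a bounded computable sequence. Its control is computable in $L_1$, uniformly in $e$.

**Proof.** Determine $g^e$ by (3) and
$$t=-1,\quad\xi=y^e,\quad p_0=(1,0,\tfrac16),\quad(\cos\theta_1,\sin\theta_1)=(\tfrac45,\tfrac35),\quad\theta_2=\phi_i=0.$$
While $t<0$ and the trajectory remains in the chart, (6) forces (3)–(5). Equations (2) and (3) give $d\xi/dt=\Phi$, so
$$\xi=t^6y(\tau),\qquad\tau=-1-1/t.$$
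This determines $p_1,\dots,p_k$. Let $\rho,\varphi$ be polar coordinates for $(a_0,b_0)$. Equations (2) and (4) give
$$\rho=t^6\vartheta^{-1/2},\qquad\rho^2\,d\varphi/dt=-t^5.$$
By continuity, $\sin\theta_1=\frac35|t|^{3/2}$ and $\theta_2=\phi_i=0$. Conversely, these formulas define a trajectory which stays in the chart. This proves existence and uniqueness for $t<0$.

The following estimates are uniform in $e$. Since $y=O(1/|t|)$, we have $\Phi=O(t^4)$ and $d\Phi/dt=O(t^2)$. Thus $p_j=O(|t|)$ and $dp_j/dt=O(1)$ for $j\ge1$. Since $\vartheta\ge t^2$ and $d\vartheta/dt=O(t^{-2})$, we have $\rho\le|t|^5$ and $d\rho/dt=O(|t|)$. Also,
$$(\rho\,d\varphi/dt)^2=\vartheta/t^2=1+q/t^2.$$
So the trajectory tends to the identity. As $dt/ds=1+t^2$ and $d\tau=dt/t^2$, its energy is
$$\int_{-1}^0\big(q/t^2+O(1)\big)\,dt=\alpha_e+1+\int_{-1}^0O(1)\,dt.$$
The last integrand is uniformly bounded and is computable on $[-1,0)$, so its integral is computable.

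Finally, the control is computable on $[0,\pi/4)$, and its energy is at most $L+C$. Its $L_1$ norm on a terminal interval of length $\varepsilon$ is therefore at most $((L+C)\varepsilon)^{1/2}$. ∎

## 4. Removal of the State Constraint

From now on, $T=\pi/2$. We shall enforce $f=0$ by an endpoint condition. The main difficulty is to keep the endpoint rational without losing track of the cost. The thick part of (6) gives us room to do this.

**Lemma 4.1.** Let $H(s)$ be a continuous family of orthogonal projections on $[0,\ell]$, with $\ell<2$. Let $\dot\chi=iH\chi$ and $\chi(0)=I$. If $\chi(\ell)x=x$, then $H(s)x\equiv0$.

**Proof.** Put $\psi=\chi x$. The hypothesis gives $\int x^*H\psi=0$, and $|\psi(s)-x|\le\int_0^s|H\psi|$. Therefore
$$\int|H\psi|^2=\int(\psi-x)^*H\psi\le\tfrac12\Big(\int|H\psi|\Big)^2\le\frac\ell2\int|H\psi|^2.$$
Thus $H\psi\equiv0$ and $\psi\equiv x$. ∎

Let $K$ act on matrices by left multiplication, and let $R$ be the sum of the tensor powers of this representation up to the degree of $f$. Then
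$$f(g)=\langle v,w(g)\rangle,\qquad w(g)=R(g)^{-1}w_0,$$
for real rational vectors $v$ and $w_0$. Let $\Pi(g)$ be the orthogonal projection onto the line of $w(g)$, and let $\Pi'=\operatorname{diag}(1,0,0)$.

Fix a rational basis $N_1,\dots,N_8$ of $\mathfrak{su}(3)$. Without adding controls, adjoin two unitary blocks
$$\dot Z=\Big(\sum\dot\phi_iN_i\Big)Z,\qquad\dot\Psi=\big(i\Pi(I)\otimes\Pi'+dR(\dot gg^{-1})\otimes I+I\otimes\dot ZZ^{-1}\big)\Psi.$$
The system for $(g,Z,\Psi)$ has the form (1), with rational matrices. Writing $\Psi=(R(g)\otimes Z)\chi$, we obtain
$$\dot\chi=iH\chi,\qquad H=\Pi(g)\otimes Z^{-1}\Pi'Z.\tag{7}$$

Let $K'$ be the product of the factors of $K$ other than those of $\theta_0$ and $\theta_2$. Let $\mathcal C\subset K$ be the graph $r=t^{3/2}P(t,g')$ over $(t,g')\in(0,1)\times K'$. Let $S_1$ be the complex span of $w(\mathcal C)$, and put $S=S_1\otimes\mathbb C^3$. Note that $v\perp S_1$. We let $U(S)$ act as the identity on $S^\perp$.

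**Lemma 4.2.** The space $S_1$ has a rational basis. It contains $w(g)$ along each trajectory of Lemma 3.2.

**Proof.** Parametrize $\mathcal C$ by $t=z^2$, $r=z^3P(z^2,g')$. Rational $z$ and $g'$ give a dense set of rational points, which proves the first assertion.

A linear functional vanishing on $S_1$, applied to $w$, gives for fixed $g'$ a rational function of $z$ which vanishes on $(0,1)$. It therefore vanishes identically. The points with $t<0$ and $r=P=0$ correspond to imaginary $z$. They are not poles, since the denominators are powers of $1+t^2$ and $1+r^2$. ∎

On $[\pi/4,\pi/2]$, consider the motions from the identity with $r=t^{3/2}P$. The control $\dot\theta_2$ is determined by the others, which are free and which we call $u$. The energy
$$J(u)=\|u\|_2^2+\|\dot\theta_2\|_2^2$$
is Lipschitz on bounded sets and computable on simple controls. Since $H$ has rank one and range in $S$, the matrix
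$$\hat\chi(s)=\exp\big(-i(s-\pi/4)/\dim S\big)\,\chi(s)\chi(\pi/4)^{-1}\big|_S$$
lies in $SU(S)$. Let $E(u)$ be the final value of $(g',Z,\hat\chi)\in K'\times SU(3)\times SU(S)$.

**Lemma 4.3.** There is a regular control $u^*$ for $E$.

**Proof.** We verify the hypothesis of Lemma 2.1 on $(\pi/4,\pi/2)$. This suffices, since a control which is regular on a subinterval is regular.

The control fields generate the Lie algebra of $K'\times SU(3)$ and do not move $\hat\chi$. Let $\mathfrak l$ be the module of $\mathfrak{su}(S)$-valued functions $Y(s,g',Z)$ such that the field $Y\hat\chi$ belongs to $\mathcal L$. It is closed under commutators, under differentiation in $g'$ and $Z$, and under $Y\mapsto\partial_sY-[iH,Y]$. It contains the derivatives of $iH$ of positive order in $Z$. As $\mathfrak{su}(3)$ is simple, it therefore contains $\Pi\otimes\mathfrak{su}(3)$.

Let $\mathcal A$ be the set of Hermitian-valued functions $Y(s,g')$ on $S_1$ with $Y\otimes\mathfrak{su}(3)\subseteq\mathfrak l$. For $Y,Y'\in\mathcal A$ and $N,N'\in\mathfrak{su}(3)$,
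$$[Y\otimes N,Y'\otimes N]=[Y,Y']\otimes N^2,\tag{8}$$
$$[Y\otimes N,Y'\otimes N']-[Y\otimes N',Y'\otimes N]=(YY'+Y'Y)\otimes[N,N'].$$
The squares $N^2$ span all Hermitian $3\times3$ matrices. Hence $i[Y,Y']$ and $YY'+Y'Y$ belong to $\mathcal A$, and $\mathcal A+i\mathcal A$ is an associative algebra.

Write $iH=\frac i3\Pi\otimes I+\Pi\otimes N(Z)$, with $N(Z)\in\mathfrak{su}(3)$. This shows that $[iH,Y\otimes N]\in\mathfrak l$. Thus $\mathcal A$ is closed under $\partial_s$ as well as under differentiation in $g'$.

The function $\Pi$ is analytic on the connected set $\mathcal C$. So the values of $\mathcal A$ at any one point include every $\Pi(g)$, $g\in\mathcal C$. Any two vectors $w,w'$ of $w(\mathcal C)$ are joined by a finite chain in $w(\mathcal C)$ whose neighbors are not orthogonal. The product of the corresponding projections is a nonzero multiple of $ww'^*$. Hence the values of $\mathcal A$ at the point are all the Hermitian operators on $S_1$. By (8), the values of $\mathfrak l$ also include $\mathfrak{su}(S_1)\otimes I$, and so they fill $\mathfrak{su}(S)$. ∎

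Minimizers need not be regular, so we draw them toward $u^*$. An *observer* is an equation on the unit quaternions,
$$\dot\Theta=(\varepsilon u_i\mathbf i+\omega\mathbf j)\Theta,\qquad\varepsilon,\omega\in\mathbb Q,\tag{9}$$
where $u_i$ is a component of $u$. For a finite family of observers, let $\Theta(u)$ be the transition over $[\pi/4,\pi/2]$, and let $d$ be the distance in the product of unit spheres. Define
$$W(x,\Theta)=\inf\big\{J(u)+(\kappa/T)\,d(\Theta(u),\Theta)^2:\ E(u)=x\big\}.$$

**Lemma 4.4.** For a suitable family of observers and a suitable positive integer $\kappa$, the function $W$ is bounded and Lipschitz on an open ball $\mathcal O$.

**Proof.** The ball $\mathcal B=\{\|u\|_2^2\le J(u^*)+2\}$ is weakly compact. By (F1), there is a weakly open neighborhood $\mathcal N$ of $u^*$ in $\mathcal B$ on which (F2) holds with uniform constants.

Observers are weakly continuous on $\mathcal B$, and they separate controls. Indeed, agreement for all rational $\varepsilon,\omega$ implies agreement for all real ones, and the derivative in $\varepsilon$ at zero gives the Fourier transform of $u_i$. By compactness, some finite family satisfies
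$$d(\Theta(u),\Theta(u^*))\ge2c>0\qquad\text{on }\mathcal B\setminus\mathcal N.$$
Choose $\kappa$ with $\kappa c^2/T>J(u^*)+2$.

On a sufficiently small ball $\mathcal O$ about $(E(u^*),\Theta(u^*))$, we have $d(\Theta,\Theta(u^*))<c$ and, by (F2), $W<J(u^*)+1$. Any control within $1$ of the infimum then lies in $\mathcal B$ and satisfies $d(\Theta(u),\Theta)<c$. So it lies in $\mathcal N$. By (F2), it can be adjusted to any other point of $\mathcal O$, with a change of cost bounded by a constant times the distance. ∎

Shrink $\mathcal O$ so that its center and radius are computable.

**Theorem 4.1.** There is a system (1) on some $U(n_0)$, with rational matrices, diagonal rational $Q$, and $T=\pi/2$, for which every left-c.e. real $\beta\ge1$ is the optimal cost of a rational target. The target can be computed from a program for $\beta$ and an integer upper bound for $\beta$.

**Proof.** Take the system for $(g,Z,\Psi)$ and adjoin the observers of Lemma 4.4, as $SU(2)$ blocks, on all of $[0,T]$. Add to the coefficient of each observer a free control with values in the imaginary quaternions, weighted by $\kappa$. Give all other controls weight one. By bi-invariance, the least cost of these added controls is $\kappa/T$ times the squared distance from the endpoint of (9) to the target.

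*Choice of endpoints.* Start at $g=g^e$, with $Z$, $\chi$, and $\Theta$ at the identity. Along the trajectory of Lemma 3.2 we have $Z\equiv I$. The values $\chi^e,\Theta^e$ at time $\pi/4$ are computable from $e$, since the control is computable in $L_1$. By Lemma 4.2 and (7), $\chi^e\in U(S)$ and $\det\chi^e=\exp(i\pi/4)$.

Rational points are dense in $U(S)$, by Lemma 4.2 and the Cayley transform. They are also dense among the elements of determinant $i$, since the determinant can be corrected on one rational line. They are likewise dense in $K'$, $SU(3)$, and $SU(2)$. We can therefore find, by enumeration, rational $g_1',Z_1,\Theta_1$ and a rational $\chi_1\in U(S)$ with $\det\chi_1=i$, such that
$$z^e=\Big(g_1',\ Z_1,\ \exp\big(-i\pi/(4\dim S)\big)\chi_1(\chi^e)^{-1}\big|_S,\ \Theta_1(\Theta^e)^{-1}\Big)\in\mathcal O.$$
Complete $g_1'$ by $t=1$ and $r=P(1,g_1')$. Both endpoints are now rational. By right invariance, they are equivalent to $I$ and a rational target $X^e$.

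*The optimal cost.* The matrix $\chi_1$ fixes $v\otimes\mathbb C^3$. By Lemma 4.1, every trajectory joining the endpoints satisfies $f\equiv0$. On the first half of the interval, $g$ is thus the trajectory of Lemma 3.2. On the second half, (6) and the terminal sign give $r=t^{3/2}P$. Conversely, every second-half control $u$ with the value of $E(u)$ prescribed by $z^e$ brings $(g,Z,\chi)$ to its target. Hence
$$V(X^e)=\alpha_e+\delta_e+W(z^e).\tag{10}$$

*The last term is computable.* By the same reasoning, $W(z^e)$ is the optimal cost of our system on $[\pi/4,\pi/2]$, with weight $\kappa/2$ in place of $\kappa$ and with computable endpoints. Theorem 2.1 approximates it from below. Write $z^e=(x,\Theta)$, and let $\Lambda$ be an integer Lipschitz constant for $W$. Then $W(z^e)$ is the infimum of the computable numbers
$$J(u)+(\kappa/T)\,d(\Theta(u),\Theta)^2+\Lambda|E(u)-x|$$
over simple controls with $(E(u),\Theta)\in\mathcal O$. This approximates it from above. Thus (10) reads
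$$V(X^e)=\alpha_e+\Delta_e,$$
where $(\Delta_e)$ is a computable sequence and $|\Delta_e|\le C_0$ for some integer $C_0$.

*Cancellation of $\Delta_e$.* Put $\beta'=(C_0+1)\beta$, and fix an integer $L\ge\beta'+C_0$. From any program $\mathcal P$, with $e$ the code of $(L,\mathcal P)$, we can compute a program listing the rationals below $\beta'-\Delta_e$. Kleene's recursion theorem (Ref. 15) effectively provides a program which lists the same set as its image under this transformation. Since $\beta'-\Delta_e\in[1,L]$, the corresponding $e$ has $\alpha_e=\beta'-\Delta_e$. Hence $V(X^e)=\beta'$. Dividing $Q$ by $C_0+1$ completes the proof. ∎

## 5. Controllable Systems on $SU(n)$

The penalty theorem assumes controllability. We now add controls which make the system controllable, but which cannot affect the original coordinates at small energy. The mechanism is a compact analogue of the example $\dot x_1=u_1$, $\dot x_2=x_1^2+u_2x_1^3$ of Agrachev and Lee (Ref. 10).

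**Theorem 5.1.** There are an integer $n$ and rational matrices $A,B_1,\dots,B_m\in\mathfrak{su}(n)$, defining a system of step four on $SU(n)$, with the following property for $T=\pi/2$. For each integer $\nu\ge1$, there is a diagonal rational $Q$ such that every left-c.e. real $\beta\in[1,\nu]$ is the optimal cost of a rational target $X_1\in SU(n)$. The target can be computed from a program for $\beta$.

**Proof.** Append the reciprocal determinant to the system of Theorem 4.1, so that it evolves in $SU(N-1)$, where $N=n_0+2$. Call its drift $A_0$. Extend $\mathbb C^{N-1}$ to $\mathbb C^N$ by a basis vector $\mathsf f$.

For distinct basis vectors $\mathsf x,\mathsf y$, let
$$\mathfrak m(\mathsf x,\mathsf y)=\{c\,\mathsf x\mathsf y^*-\bar c\,\mathsf y\mathsf x^*:\ c\in\mathbb C\}.$$
Let $C_1,\dots,C_p$ be the basis of $\mathfrak{su}(N)$ given by $c=1,i$ in these spaces, together with rational diagonal matrices. Adjoin two more basis vectors $\mathsf o_j,\mathsf l_j$ for each $j$, so that $n=N+2p$.

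Take the drift
$$A=A_0+A_1,\qquad A_1=i\sum_j(\mathsf l_j\mathsf l_j^*-\mathsf f\mathsf f^*).$$
Keep the old controls, and add the terms
$$a_jD_j+b_j\mathsf f\mathsf l_j^*-\bar b_j\mathsf l_j\mathsf f^*,\qquad D_j=C_j+\mathsf l_j\mathsf o_j^*-\mathsf o_j\mathsf l_j^*,$$
where $a_j$ is a real control and $b_j$ is a complex one. Add $16\nu\int\sum(a_j^2+|b_j|^2)$ to the cost. Multiply the old target, extended by the identity, by the rational matrix $\exp(TA_1)$.

*The step.* We have $[D_j,D_l]=[C_j,C_l]$, so $\mathfrak{su}(N)\subseteq h^2$. Also $\mathfrak m(\mathsf f,\mathsf l_j)\subseteq h^1$.

The vector $C_j\mathsf f$ is a multiple of a basis vector $\mathsf x$; take $\mathsf x=\mathsf f$ if it is zero. Modulo $\mathfrak m(\mathsf x,\mathsf l_j)$, the space $[D_j,\mathfrak m(\mathsf f,\mathsf l_j)]$ equals $\mathfrak m(\mathsf f,\mathsf o_j)$. If $\mathsf x\neq\mathsf f$, there is an $l\neq j$ with $C_l\mathsf f=\pm iC_j\mathsf f$, and then
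$$\mathfrak m(\mathsf x,\mathsf l_j)=[D_l,\mathfrak m(\mathsf f,\mathsf l_j)]\subseteq h^2.$$
In either case, $\mathfrak m(\mathsf f,\mathsf o_j)\subseteq h^2$.

Thus $h^2$ contains $\mathfrak m(\mathsf f,\mathsf y)$ for every basis vector $\mathsf y\ne\mathsf f$. These spaces and their pairwise brackets span $\mathfrak{su}(n)$. Hence $h^4=\mathfrak{su}(n)$.

*The cost.* Taking $a_j=b_j=0$ shows that $V\le\beta\le\nu$. Consider any control of cost at most $\nu$ which reaches the target. Fix $j$, and write $a=a_j$ and $b=b_j$, so that $\|a\|_2,\|b\|_2\le\frac14$. Decompose
$$X(s)\mathsf o_j=\psi_0\mathsf o_j+\psi_1\mathsf l_j+\psi_2,\qquad\psi_2\perp\mathsf o_j,\mathsf l_j.$$
Then, for some skew-Hermitian $Y(s)$,
$$\dot\psi_0=-a\psi_1,\qquad\dot\psi_1=i\psi_1+a\psi_0-\bar b\,\mathsf f^*\psi_2,\qquad\dot\psi_2=Y\psi_2+b\psi_1\mathsf f.$$
Put $\sigma=\|\psi_1\|_2$. The first and third equations give $|\psi_0-1|\le\sigma/4$ and $|\psi_2|\le\sigma/4$. With $\psi_1=x+iy$, the second becomes
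$$\dot x=-y+a+\rho_1,\qquad\dot y=x+\rho_2,\qquad\|\rho_1+i\rho_2\|_2\le\sigma/8.\tag{11}$$

The target fixes $\mathsf o_j$. So $\psi_1$ vanishes at both ends, and $\int a\psi_1=0$. Integration by parts gives
$$0=\int ay=\int(y^2-x^2-x\rho_2-y\rho_1),$$
whence $\|x\|_2^2-\|y\|_2^2\le\sigma^2/8$. On the other hand, Wirtinger's inequality on $[0,\pi/2]$ gives $\|y\|_2\le\frac12\|\dot y\|_2\le9\sigma/16$, so
$$\|x\|_2^2-\|y\|_2^2=\sigma^2-2\|y\|_2^2\ge47\sigma^2/128.$$
Therefore $\sigma=0$, and (11) gives $a=0$.

Since all the $a_j$ vanish, $\mathbb C^{N-1}$ is invariant, and the old controls steer the old system to its target. Their cost is at least $\beta$, so $V=\beta$. Finally, the step cannot be less than four, by Theorem 2.2 and the existence of noncomputable left-c.e. reals. ∎

**Corollary 5.1.** The optimal costs of controllable rational problems on compact matrix groups are exactly the nonnegative left-c.e. reals.

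**Proof.** Theorem 2.1 gives one inclusion. For a positive value, apply Theorem 5.1 and multiply $Q$ by a positive rational. The value zero occurs for $A=0$, $X_1=I$. ∎

**Corollary 5.2.** Fix $\nu\ge2$, with the system and weights of Theorem 5.1. No algorithm, given a rational target with $V\in\{1,\nu\}$, decides which value occurs.

**Proof.** Given a Turing machine, list the number $1$, and list $\nu$ if the machine halts. Apply Theorem 5.1 to the supremum of this list. ∎

Let $\Omega\in(0,1)$ be Chaitin's halting probability of a universal prefix-free machine. It is left-c.e. and Martin-Löf random. Fix a computable, strictly increasing sequence of rationals $\Omega_j\to\Omega$.

We use two known results. The first is due to Barmpalias and Lewis-Pye (Ref. 16, Theorem 1.7). If computable increasing sequences of rationals $x_j,y_j$ converge to random reals $x,y$, then $(x-x_j)/(y-y_j)$ has a finite positive limit which depends only on $x$ and $y$. The second is Demuth's theorem, recalled in Ref. 16: the sum of a random left-c.e. real and a left-c.e. real is random.

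**Corollary 5.3.** Let the penalty $\lambda=j$ run through the positive integers.

(i) For every controllable rational problem, $V-V_j=O(\Omega-\Omega_j)$.

(ii) There is a rational problem of step four on $SU(n)$, with $T=\pi/2$, for which
$$\lim_{j\to\infty}\frac{V-V_j}{\Omega-\Omega_j}=1.$$
For this problem, $(V-V_j)/\varepsilon_j\to\infty$ for every computable sequence of positive rationals $\varepsilon_j$ decreasing to zero.

**Proof.** Both $\Omega_j-\varepsilon_j$ and $\Omega_j$ increase to $\Omega$, so the ratio of their errors tends to one. Hence $\varepsilon_j=o(\Omega-\Omega_j)$. This applies in particular to $2^{-j}$.

By Theorem 2.1, we can compute rationals $r_j$ with
$$V_j-2^{-j}<r_j<V_j-2^{-j-1}.$$
They increase to $V$. Comparing $r_j+\Omega_j$ with $\Omega_j$ proves (i). For (ii), take $\beta=1+\Omega$ in Theorem 5.1 and compare $r_j-1$ with $\Omega_j$. ∎

## 6. Conclusions

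The penalty method exhibits the optimal cost as a computable increasing limit, and Corollary 5.1 shows that controllable rational problems obey no further restriction beyond nonnegativity. The worst-case order of the penalty error is that of $\Omega-\Omega_j$. Noncomputable costs require a drift and step at least four, and they do occur in step four. The dimension $n$ is fixed, but we have not estimated it. We do not know whether noncomputable costs occur on small groups such as $SU(3)$, or with a rational horizon in place of $\pi/2$.

## References

1. BAILLIEUL, J., *Geometric Methods for Nonlinear Optimal Control Problems*, Journal of Optimization Theory and Applications, Vol. 25, No. 4, 1978.
2. NIELSEN, M. A., DOWLING, M. R., GU, M., and DOHERTY, A. C., *Optimal Control, Geometry, and Quantum Computing*, Physical Review A, Vol. 73, 2006.
3. BLONDEL, V. D., and TSITSIKLIS, J. N., *A Survey of Computational Complexity Results in Systems and Control*, Automatica, Vol. 36, No. 9, 2000.
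4. WOLF, M. M., CUBITT, T. S., and PÉREZ-GARCÍA, D., *Are Problems in Quantum Information Theory (Un)decidable?*, arXiv:1111.5425, 2011.
5. BONDAR, D. I., and PECHEN, A. N., *Uncomputability and Complexity of Quantum Control*, Scientific Reports, Vol. 10, 2020.
6. GRAÇA, D. S., CAMPAGNOLO, M. L., and BUESCU, J., *Computability with Polynomial Differential Equations*, Advances in Applied Mathematics, Vol. 40, 2008.
7. HOCHMAN, M., and MEYEROVITCH, T., *A Characterization of the Entropies of Multidimensional Shifts of Finite Type*, Annals of Mathematics, Vol. 171, 2010.
8. JURDJEVIC, V., and SUSSMANN, H. J., *Control Systems on Lie Groups*, Journal of Differential Equations, Vol. 12, 1972.
9. SUSSMANN, H. J., and JURDJEVIC, V., *Controllability of Nonlinear Systems*, Journal of Differential Equations, Vol. 12, 1972.
10. AGRACHEV, A., and LEE, P. W. Y., *Continuity of Optimal Control Costs and Its Application to Weak KAM Theory*, Calculus of Variations and Partial Differential Equations, Vol. 39, 2010; arXiv:0909.3826.
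11. RICHARDSON, D., *Some Undecidable Problems Involving Elementary Functions of a Real Variable*, Journal of Symbolic Logic, Vol. 33, 1968.
12. MATIYASEVICH, Y. V., *Hilbert's Tenth Problem*, MIT Press, Cambridge, Massachusetts, 1993.
13. SHANNON, C. E., *Mathematical Theory of the Differential Analyzer*, Journal of Mathematics and Physics, Vol. 20, 1941.
14. MYHILL, J., *A Recursive Function, Defined on a Compact Interval and Having a Continuous Derivative That Is Not Recursive*, Michigan Mathematical Journal, Vol. 18, 1971.
15. ROGERS, H., *Theory of Recursive Functions and Effective Computability*, McGraw-Hill, New York, New York, 1967.
16. BARMPALIAS, G., and LEWIS-PYE, A., *Differences of Halting Probabilities*, Journal of Computer and System Sciences, Vol. 89, 2017; arXiv:1604.00216.
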